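# CEDAR: Certificate-Based Detection and the Price of Non-Stationarity in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study piecewise stationary (PS) reinforcement learning in episodic linear Markov decision processes (MDPs), and determine what it costs not to know when the environment changes. With dimension $d$, horizon $H$ and a large action set, $\tilde\Theta(d^{4/3}H)$ episodes are necessary and sufficient to notice that the optimal value has risen by a constant fraction of $H$. Learning the new environment takes order $d^2H$ episodes or more. Our detector needs no reachability condition and no knowledge of the MDP before or after the change. We use it to build CEDAR, a prior-free wrapper. Given any learner with stationary regret $c_1\sqrt T+c_2$, it has leading dynamic regret $\tilde O\big((c_1+d^{2/3}H^{3/2})\sqrt{NT}\big)$ under $N$ arbitrarily placed changes. We prove that the term $d^{2/3}H^{3/2}\sqrt{NT}$ is unavoidable. It is therefore the exact rate, up to logarithms, for PS linear MDPs with a suboptimality gap. Without a gap, CEDAR attains the minimax rate $d\sqrt{H^3NT}$ with neither reachability nor change-point separation.

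## 1 Introduction

A reinforcement learning (RL) agent that has found a good policy has little reason to keep exploring, unless its environment can change. In the *piecewise stationary* (PS) model, the MDP is replaced by another at $N$ unknown times. A change that harms the current policy shows up in its returns. A change that creates a better policy elsewhere is seen only if the agent pays to look for it.

*Detection-restart* methods pay this cost explicitly, and do not need to know $N$. They come in two forms. MASTER [2], following AdSwitch [3], launches fresh copies of a stationary learner at random times, so every check costs as much as learning again. DARLING, of Gerogiannis, Huang and Veeravalli [1], tests the model itself on uniformly random probing episodes. Its guarantee requires that random play reach every informative feature and that changes be far apart. Its authors ask whether these assumptions can be avoided, and they single out detection over an infinite state space as the main obstacle.

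This leaves open the question on which their approach rests: *is detecting a change in a linear MDP cheaper than relearning it, and by how much?* With $A$ actions, the answer is governed by

$$D:=d\,\min\{d^{1/3},\ \log A\},$$

which equals $d^{4/3}$ for large action sets.

**Table 1.** Leading dynamic regret in PS linear MDPs with a large action set, up to logarithms. All algorithms are prior-free. Bold entries are from this work.

| Setting | Algorithm | Regret | Needs reachability and separation |
|---|---|---|---|
| General | ADA-LSVI-UCB-Restart [25] | $d^{5/4}H^2N^{1/4}T^{3/4}$ | no |
| | MASTER + LSVI-UCB [2] | $d^{3/2}H^2\sqrt{NT}$ | no |
| | DARLING [1] | $d\sqrt{H^3NT}$ | yes |
| | **CEDAR** | $d\sqrt{H^3NT}$ | no |
| | Lower bound [1] | $d\sqrt{H^3NT}$ | |
| Positive gap | **CEDAR** | $d^{2/3}\sqrt{H^3NT}$ | no |
| | **Lower bound** | $d^{2/3}\sqrt{H^3NT}$ | |

**Contributions.** We show that every adaptive detector needs $\tilde\Omega(DH)$ episodes to notice a change of constant size, even if it knows the pre-change MDP. We give a detector that matches this bound on every linear MDP. We then show that $\sqrt{DH^3NT}$ is the price of unknown change-points: CEDAR adds only this term to the leading regret of its base learner, and no algorithm can add less. The results are statistical, and we make no claim of computational efficiency.

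## 2 Problem Formulation

An agent plays $T$ episodes of $H$ steps, each starting at a fixed state $s_1$. The state space $\mathcal S$ is countable and there are $2\le A<\infty$ actions. Rewards lie in $[0,1]$ and are independent of the next state given the state-action pair. A random initial state can be modeled by one extra step.

**Linear MDP.** Following [5], a known feature map with $\|\phi(s,a)\|\le1$ satisfies

$$P_h(s'|s,a)=\phi(s,a)^\top\mu_h(s'),\qquad r_h(s,a)=\phi(s,a)^\top\theta_h .$$

Here $\|\theta_h\|\le\sqrt d$, and $\|\sum_{s'}f(s')\mu_h(s')\|\le\sqrt d$ for all $f:\mathcal S\to[0,1]$. We write $V^\pi(M)$ and $V^\star(M)$ for values at $s_1$. The *gap* of $M$ is the infimum of the nonzero values of $V^\star_h(s)-Q^\star_h(s,a)$.

**Dynamic Regret.** A sequence $M_1,\dots,M_T$ of linear MDPs with common features is fixed in advance and changes at most $N$ times. The dynamic regret is

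$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(V^\star(M_t)-V^{\pi_t}(M_t)\big).$$

An algorithm is *prior-free* if it knows nothing about the number, times or sizes of the changes. The notation $\tilde O$ hides logarithms of $d,H,T$ and of accuracy and confidence parameters, but not of $A$. The letter $C$ denotes absolute constants.

### 2.1 Limits of Existing Prior-Free Approaches

The reachability condition of [1] asks that uniform play hit each of $d$ spanning state-action pairs with probability at least $1/(2d)$. This forces $A\le2d$ and excludes hard exploration problems. DARLING also monitors the mean of the next feature vector, and a change of the kernel can leave that mean fixed.

MASTER has neither restriction. However, for returns in $[0,1]$ and a base regret $c_1\sqrt T+c_2$, its leading coefficient is $c_1+c_2/c_1$. The large lower-order terms of minimax-optimal learners therefore multiply $\sqrt{NT}$, and so does the constant in a logarithmic regret bound. Avoiding this requires a check for large changes that costs less than learning.

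## 3 Performance Bounds of Change Detection

In this section $d$ exceeds an absolute constant, $H\ge4$ and $A\ge d^{80}$.

**Theorem 3.1.** *There are a linear MDP $M_0$ and a finite family $\mathcal M$ of linear MDPs with the same features, such that the following hold.*

- *All these MDPs have gap at least $H/16$, and $V^\star(M)\ge V^\star(M_0)+H/16$ for all $M\in\mathcal M$.*
- *Suppose a procedure raises an alarm with probability at most $1/3$ on $M_0$ and at least $2/3$ on each $M\in\mathcal M$. Then it uses $\Omega(DH/\log d)$ episodes in expectation on $M_0$.*

*Proof Sketch.* The agent may open one of about $dH$ doors. Behind each door is a random menu of actions, drawn from a code of $e^p$ nearly orthogonal vectors. The change makes one hidden codeword valuable, and makes one door always offer it. Finding the door by comparing its menus takes about $dpH$ episodes. Alternatively, the agent can estimate the hidden direction and play the best-aligned action on each menu, which takes about $d^{3/2}H/\sqrt p$ episodes. These costs meet at $p=d^{1/3}$. A second-moment argument, given in Appendix B.1, shows that for $p\le d^{1/3}$ no adaptive strategy beats the first cost.

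**Theorem 3.2.** *Let $N\ge2$ and $T\ge NDH$. For every algorithm, even one that knows $N$, some sequence in $\{M_0\}\cup\mathcal M$ with at most $N$ changes gives*

$$\mathcal R(T)=\Omega\Big(\sqrt{DH^3NT/\log d}\Big).$$

*Proof Sketch.* An agent that opens doors often pays for them in $M_0$. An agent that opens them rarely misses a temporary change. The full proof is in Appendix B.1.

An agent that is told the change-points has regret $N\,\mathrm{poly}(d,H,\log T)$ on these sequences [8]. The $\sqrt T$ growth is thus due entirely to detection.

## 4 Our Algorithm

In this section, and in the proofs of the upper bounds, rewards are divided by $H$, so values lie in $[0,1]$. Theorems are stated in the original units. Fix $\epsilon\in(0,1]$ and a large absolute constant $C_0$, and set

$$\iota=\Big\lceil C_0\log\frac{2dH}\epsilon\Big\rceil,\qquad \kappa=\frac{\epsilon}{\sqrt{dH}},\qquad \sigma=\frac1{\iota^2}\sqrt{\frac dD},\qquad n=\Big\lceil\frac{\iota}{\kappa^2\sigma^2}\Big\rceil,$$

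$$\tau=\frac{\kappa}{\sigma\sqrt d},\qquad \lambda=\frac{\kappa^2\sigma^2}{d},\qquad \eta=\frac{H\log A}{\epsilon}.$$

Thus $n=\tilde O(DH/\epsilon^2)$. The action set is *large* if $\log A\ge d^{1/3}$, and *small* otherwise.

**What to Detect.** We monitor the Bellman backup of one fixed optimistic value function. Let $\mathrm{rd}$ denote unbiased random rounding to a neighboring multiple of $1/H$. The detector sees rewards only after rounding.

A *response law* is the law of $\mathrm{rd}(R)+\mathrm{rd}(f(s'))$ given $(s,a)$, at one step of some linear MDP and for some $f:\mathcal S\to[0,1]$. It is specified by $H+2$ vectors of norm at most $\sqrt d$: one for the reward and one for each level of $\mathrm{rd}(f)$. Its mean is $\phi^\top w$ with $\|w\|\le2\sqrt d$.

A *certificate* consists, for each step $h$, of:

- a response law $\nu_h$, with mean $Q=\phi^\top w_h$;
- a matrix $\lambda I\preceq\Lambda_h\preceq(H+1)I$;
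- a matrix $0\preceq B_h\preceq I$, which must be $I$ if the action set is small;
- a number $v_h\in[1/H,3]$.

It defines the following functions of $(h,s,a)$, whose arguments we suppress:

$$\chi=\frac1{\max\{1,\kappa\|\Lambda_h^{-1/2}\phi\|\}},\qquad u=\chi\kappa\Lambda_h^{-1/2}\phi,\qquad \frac1\omega=\mathrm{Var}(\nu_h)+\|u\|+\frac1H .$$

Note that $\|u\|\le1$ and $\omega\|u\|\le1$. The certified value function is $U_{H+1}=0$ and

$$U_h(s)=\min\Big\{1,\ \mathbb E_{y\sim N(0,B_h)}F_{h,s}(y)\Big\},\qquad F_{h,s}(y)=\frac1\eta\log\sum_a e^{\eta(Q+\|u\|+\sigma u^\top y)} .$$

Since $\mathbb EF_{h,s}\ge\max_a(Q+\|u\|)$, we have $U_h\ge0$. For the same reason, $U_h(s)<1$ implies $\chi=1$ for all actions at $s$.

At each step the detector draws $\tilde Y\sim\nu_h(\cdot|s,a)$ and records

$$Z=\chi\big(\mathrm{rd}(R)+\mathrm{rd}(U_{h+1}(s'))-\tilde Y\big)\in[-2,2].$$

In any linear MDP we have $r_h+P_hU_{h+1}=\phi^\top w_h'$ with $\|w'_h\|\le2\sqrt d$. Hence

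$$\mathbb E[Z\mid s,a]=u^\top\Delta_h,\qquad \Delta_h:=\kappa^{-1}\Lambda_h^{1/2}(w_h'-w_h).\tag{1}$$

**Where to Detect.** The certificate also supplies the probing policy. Given a *seed* $x=(x_1,\dots,x_H)\in\mathbb R^{dH}$, at step $h$ draw $y_h\sim N(B_hx_h,\,B_h-B_h^2)$. Then choose $a$ with probability proportional to $e^{\eta(Q+\|u\|+\sigma u^\top y_h)}$. The probing policy $\pi$ uses a fresh standard Gaussian seed in each episode, so that $y_h\sim N(0,B_h)$.

**How to Detect.** The test first estimates $\Delta$ roughly. It then looks for states where the estimate makes some action too attractive. Finally, it plays actions correlated with the estimate, in order to measure $(I-B_h)\Delta_h$.

The last step uses a device from Pisier's bound on the $K$-convexity constant [14]. By Bernstein's inequality, a polynomial $q$ of degree at most $\iota$ has $|q'(0)|\le\iota^2\sup_{|\rho|\le1/\iota}|q(\rho)|$. The Hahn–Banach theorem then gives a signed measure $\gamma$ on $[-1/\iota,1/\iota]$ with

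$$\|\gamma\|\le\iota^2,\qquad \int\rho^j\,d\gamma=\mathbf 1\{j=1\}\quad(0\le j\le\iota).\tag{2}$$

> **Algorithm 1: Test of a certificate.** Every $g$ denotes a fresh standard Gaussian scalar or vector.
>
> *Subroutine* ESTIMATE. Play $\pi$ for $n$ episodes. For each $h$, use the step-$h$ data to form
> $$\Sigma=\frac1n\sum_i\omega_iu_iu_i^\top+\lambda\kappa^2\Lambda_h^{-1},\qquad \xi_i=\frac{\Sigma^{-1}\omega_iu_iZ_i}{n\,\mathbb E|g_1|}.$$
> Raise an alarm unless $\Sigma\succeq\kappa^2I/4$ and $\sum_i\xi_i\xi_i^\top\preceq\sigma^2I$. Return
> $$\textstyle\sum_i|g_i|\,\xi_i+\big(\sigma^2I-\sum_i\xi_i\xi_i^\top\big)^{1/2}g .$$
>
> 1. Call ESTIMATE to obtain $\hat\Delta$, and put $x=\hat\Delta/\sigma$.
> 2. Call ESTIMATE again to obtain $\check\Delta$. Raise an alarm if this call visits a *flagged* state. A state $s$ is flagged at step $h$ if $U_h(s)<1$ and $\max_a\big(Q+\tfrac34\|u\|+u^\top B_h\hat\Delta_h\big)>U_h(s)$.
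> 3. If the action set is large, play $n$ more episodes. In each, draw $\rho\sim|\gamma|/\|\gamma\|$ and independent fair signs $\varsigma_1,\dots,\varsigma_H$. Use the seed $(\varsigma_h\rho x_h+\sqrt{1-\rho^2}\,g_h)_h$, and give step $h$ the weight $W=\varsigma_h\|\gamma\|\frac{d\gamma}{d|\gamma|}(\rho)$. For each $h$, put
> $$e_h=\tau\sqrt{v_h}\,(I-B_h)x_h-\frac1n\sum_iW_iu_i,\qquad t_h=\iota^3\sqrt{v_h/n}.$$
> Raise an alarm if any of the following exceeds $t_h$:
> $$\|e_h\|,\qquad |\langle e_h,\check\Delta_h\rangle|,\qquad \frac1n\Big|\sum_iW_iZ_i\Big|,\qquad \frac1n\Big(\sum_iW_i^2Z_i^2\Big)^{1/2}.$$
> 4. Throughout, stop with an alarm once the running sum of $U_1(s_1)-\text{return}$ exceeds $\iota\epsilon n$.

**When to Detect.** CEDAR uses detectors for large changes, and fresh copies of the base learner $\mathcal L$ for small ones. Theorem 5.3 below turns Algorithm 1 into a detector of length $n_\epsilon$, together with a value $\bar V$. We use it with confidence $\delta=T^{-4}$.

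Suppose $\mathcal L$ has regret $c_1\sqrt m+c_2$ over $m$ episodes, in the original units. Let $c$ be the least number such that $c\ge c_1/H$, $c^2\ge\log(1/\delta)$, and $n_\epsilon\le c^2/\epsilon^2$ for all $\epsilon\in[1/T,1)$. Put $\epsilon_j=c2^{-j}$ and $L=\lceil\log_2T\rceil+1$. Let $j_0\ge0$ be the least integer with $2^{j_0}\ge c_2$, and let $K$ be a large absolute constant.

> **Algorithm 2: CErtificate-based Detection Augmented RL (CEDAR).**
>
> 1. Calibrate a detector $(\mathcal D_j,\bar V_j)$ at accuracy $\epsilon_j$ for each $0\le j<j_0$ with $\epsilon_j<1$. Run $\mathcal L$ for $4^{j_0}$ episodes, and let $\hat V$ be its average return.
> 2. For $J=j_0,j_0+1,\dots$, play a *block* of $L4^J$ episodes as follows.
>    - For each $0\le j\le J$ with $\epsilon_j<1$, cut the block into *windows* of $L4^j$ episodes. When a window begins, launch a *probe* with probability $2^{j-J}$. The probe may use the episodes of the window whose position is $j$ modulo $L$.
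>    - A probe with $j<j_0$ runs $\mathcal D_j$. It fires if $\mathcal D_j$ raises an alarm or $\bar V_j>\hat V+K\epsilon_j$.
>    - A probe with $j\ge j_0$ runs a fresh copy of $\mathcal L$ for $4^j$ episodes. It fires if its average return exceeds $\hat V+K\epsilon_j$.
>    - All other episodes go to one fresh *main* copy of $\mathcal L$, with horizon $\min\{T,L4^J\}$.
>    - Restart from step 1 if a probe fires, or if the block's running sum of $\hat V-\text{return}$ exceeds $KLc2^J$. If the block ends without a restart, set $\hat V$ to its average return.

## 5 Theoretical Analysis

### 5.1 On Detection without Reachability

**Definition 5.1.** Let $\zeta=n^{-10}$. A certificate *fits* $M$ if the following hold for all $h$, with expectations taken under $\pi$ in $M$.

- **(C1)** For all $(s,a)$, the law of $\mathrm{rd}(R)+\mathrm{rd}(U_{h+1}(s'))$ is within total variation $\zeta$ of $\nu_h$.
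- **(C2)** $\frac12\kappa^2I\preceq\mathbb E[\omega uu^\top]+\lambda\kappa^2\Lambda_h^{-1}\preceq2\kappa^2I$, and $\mathbb E[1/\omega]\le2v_h$.
- **(C3)** $U_1(s_1)-V^\pi(M)\le22\epsilon$.
- **(C4)** If the action set is large, $\|\mathbb E[ux_h^\top]-\tau\sqrt{v_h}(I-B_h)\|_F\le\zeta$, where $x$ is the seed.

**Proposition 5.2.** *Run Algorithm 1 with any certificate in any linear MDP $M$, with rewards divided by $H$.*

*(a) If the certificate fits $M$, the alarm probability is at most $0.01$.*

*(b) If $V^\star(M)\notin[U_1(s_1)-2\iota\epsilon,\ U_1(s_1)]$, the alarm probability is at least $0.99$.*

The exponent arises as follows. The Gaussian perturbation raises the certified value by about $\sigma\tau d\sqrt H$, and keeping this below $\epsilon$ fixes $\tau$. Step 3 then resolves $\|(I-B_h)\Delta_h\|^2$ down to $\sigma/(\tau\sqrt n)\approx\sigma^3\sqrt d$. This must be below a constant, so $\sigma\approx d^{-1/6}$ and $n\approx d^{4/3}H/\epsilon^2$.

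**Theorem 5.3.** *Let $\epsilon,\delta\in(0,1)$. A calibration procedure using $\mathrm{poly}(d,H,\log A,1/\epsilon,\log(1/\delta))$ episodes outputs a number $\bar V$ and a detector $\mathcal D$. A run of $\mathcal D$ lasts at most $n_\epsilon=\tilde O(DH/\epsilon^2)$ episodes, and the following hold.*

*(i) Whatever happened during calibration, a run in a linear MDP $M'$ with $V^\star(M')\notin[\bar V-\epsilon H,\bar V]$ raises an alarm with probability at least $1-\delta$.*

*(ii) Suppose calibration took place in a single linear MDP $M$. Then with probability at least $1-\delta$ its output has two properties. First, $V^\star(M)\in[\bar V-\epsilon H,\bar V]$. Second, with probability at least $1-\delta$, a run in $M$ raises no alarm and has regret at most $\epsilon Hn_\epsilon$.*

For constant $\epsilon$ this matches Theorem 3.1. Calibration is paid once per restart, whereas detection is paid throughout the run.

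### 5.2 CEDAR's Regret

**Theorem 5.4.** *Suppose that on each MDP of the sequence, and for each horizon $m\le T$, the learner $\mathcal L$ has regret at most $c_1\sqrt m+c_2$ with probability at least $1-T^{-4}$. Then CEDAR satisfies*

$$\mathcal R(T)\le\tilde O\Big(\big(c_1+\sqrt{DH^3}\big)\sqrt{(N+1)T}\Big)+(N+1)\,\mathrm{poly}(d,H,\log A,\log T,c_1,c_2).$$

LSVI-UCB satisfies the hypothesis with $c_1=0$ and $c_2=\tilde O(d^3H^5/\mathrm{gap})$ [8]. LSVI-UCB++ [6] and VOQL [7] satisfy it with $c_1=\tilde O(d\sqrt{H^3})$ and $c_2=\mathrm{poly}(d,H,\log T)$. (The theorem of [6] is written for known rewards, and its authors note the extension to unknown linear rewards.)

**Corollary 5.5.** *Let $N\ge2$, and let $T/N$ exceed a fixed polynomial in $d,H,\log A,\log T$ and, in (a), $1/\mathrm{gap}$.*

*(a) Given a positive lower bound on the gaps, CEDAR has regret $\tilde O(\sqrt{DH^3NT})$. Under the conditions of Section 3, this is minimax optimal for every such bound up to $H/16$.*

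*(b) With no gap, CEDAR has regret $\tilde O(d\sqrt{H^3NT})$, which matches the lower bound of [1].*

The proofs are in Appendices B.2–B.6.

## 6 Summary and Outlook

Detecting a change in a linear MDP is polynomially cheaper than relearning the MDP. For large action sets the dimension exponent of detection is $4/3$, and the price of unknown change-points is $d^{2/3}\sqrt{H^3NT}$. Neither reachability nor separation is needed to attain it.

The results have limits. Calibration searches an exponentially large family, the additive polynomial is large, and we report no experiments. Unlike [1], we do not allow adversarial initial states. We prove the detection bound tight only for constant $\epsilon$, which is the case that determines the regret. Whether a polynomial-time detector can reach the exponent $4/3$ is open.

## References

[1] A. Gerogiannis, Y.-H. Huang, V. V. Veeravalli. DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684, 2026.

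[2] C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.

[3] P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.

[4] Y. Wang. On adaptivity in non-stationary stochastic optimization with bandit feedback. arXiv:2210.05584, 2022.

[5] C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

[6] J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.

[7] A. Agarwal, Y. Jin, T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.

[8] J. He, D. Zhou, Q. Gu. Logarithmic regret for reinforcement learning with linear function approximation. ICML, 2021.

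[9] D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

[10] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.

[11] A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT, 2011.

[12] R. Wang, S. S. Du, L. F. Yang, R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. NeurIPS, 2020.

[13] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[14] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

[15] S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*, 1994.

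[16] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[18] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

[19] W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.

[20] J. N. Lee, W. Kong, A. Pacchiano, V. Muthukumar, E. Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451, 2023.

[21] A. Wagenmaker, A. Pacchiano. Leveraging offline data in online reinforcement learning. arXiv:2211.04974, 2022.

[22] K. Ariu, P.-A. Wang, A. Proutiere, K. Abe. Policy testing in Markov decision processes. arXiv:2505.15342, 2025.

[23] S. Goldwasser, G. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS, 2021.

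[24] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

[25] H. Zhou, J. Chen, L. R. Varshney, A. Jagmohan. Nonstationary reinforcement learning with linear function approximation. TMLR, 2022.

[26] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[27] I. Osband, B. Van Roy, Z. Wen. Generalization and exploration via randomized value functions. ICML, 2016.

## A Related Work

**Testing versus learning.** The lower bound of [9] shows that regret in a linear MDP can stay linear for order $d^2H$ episodes. That verification can cost less than learning is the theme of [23]. The optimal value of a contextual bandit can be estimated from few samples under distributional assumptions [19, 20]. Instance-dependent bounds for verifying or testing a policy appear in [21, 22]. To our knowledge, none of these determines the worst-case cost of detection in linear MDPs.

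**Ideas we borrow.** Random probes at many scales come from [2, 3]. Replacing optimistic estimates by average returns appears in [4], and separating probing from learning is the design of [1]. Our regression weights follow [6], the total-variance argument follows [24], and Gaussian perturbation of values follows [27]. The lower bound uses the waiting state of [10], the window argument of [11] and the truncated second-moment method [26].

## B Theoretical Proofs

### B.1 Proofs of Theorems 3.1 and 3.2

Put

$$k=\Big\lfloor\frac{d-6}2\Big\rfloor,\quad p=\min\Big\{k^{1/3},\frac{\log A}2\Big\},\quad \alpha=k^{-5},\quad m=\Big\lfloor\frac p{20\log k}\Big\rfloor,\quad H_0=\Big\lfloor\frac H4\Big\rfloor .$$

The hypotheses give $p\ge40\log k$. Below, $o(1)$ refers to $d\to\infty$.

**The code.** There is a set $\mathcal X\subset\{\pm k^{-1/2}\}^k$ of $\lfloor e^p\rfloor$ words with two properties. Distinct words satisfy $|\langle x,x'\rangle|\le1/4$. For every $\Sigma\succeq0$, all but at most $k^3$ words satisfy

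$$x^\top\Sigma x\le C(\operatorname{tr}\Sigma+p\|\Sigma\|)/k.\tag{3}$$

To see this, draw the words independently and uniformly. The first property follows from Hoeffding's inequality. For fixed $\Sigma$, the Hanson–Wright inequality [18] shows that a word violates (3) with probability at most $e^{-2p}$. So $k^3$ words violate it with probability at most $e^{-pk^3}$. Take a union bound over a $1/k$-net of the trace-one positive semidefinite matrices, which has size $e^{O(k^2\log k)}$, and enlarge $C$.

**The MDPs.** The states are $s_1$, an absorbing good state, an absorbing bad state, and one *menu* for each subset of $\mathcal X$. The only reward is $1$ in the good state at each of the last $H'=H-H_0-1\ge H/2$ steps. In $M_0$, at $s_1$ and a step $h\le H_0$, the agent may do one of three things:

- *wait* at $s_1$;
- *exit*, reaching the good state with probability $7/8$;
- open one of $k$ *doors*, reaching a menu that contains each word independently with probability $\alpha$.

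Surplus actions at $s_1$ duplicate the exit. After step $H_0$, all actions at $s_1$ lead to the bad state. At a menu, each word on the menu is an action that reaches the good state with probability $1/2$. Every other action is a *fallback* that does so with probability $3/4$. All remaining probability goes to the bad state.

The family $\mathcal M$ consists of the MDPs $M_{h,i,z}$ with $h\le H_0$, $i\le k$ and $z\in\mathcal X$. Each differs from $M_0$ in two ways. At step $h$, the menu behind door $i$ is conditioned to contain $z$. At step $h+1$, a word $x$ succeeds with probability $(1+\langle x,z\rangle)/2$.

Give distinct basis vectors to wait, exit, fallback, good, bad and the $k$ doors. Give the word $x$ the feature $(1,x)/\sqrt2$ in $k+1$ further coordinates. These MDPs are then linear, with $\|\sum f\mu_h\|^2\le k+8\le d$. The optimal value is $7H'/8$ in $M_0$ and $H'$ in $M_{h,i,z}$. A word other than $z$ succeeds with probability at most $5/8$, and an unmodified door is worth at most $(3+\alpha)H'/4$. Hence all gaps are at least $H'/8$.

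**Lemma B.1.** *Let $n_0=H_0km/20$. Suppose a procedure opens at most $n_0$ doors in expectation on $M_0$. Then some $(h,i)$ has two properties.*

- *On $M_0$, with probability at least $0.9$, door $i$ is opened at step $h$ at most $m$ times.*
- *The law of the transcript on $M_0$ is within total variation $1/4$ of its law on $M_{h,i,z}$ with $z$ uniform.*

*Proof.* Choose the step $h$, and then the door $i$, with the fewest expected openings. By Markov's inequality, with probability at least $0.9$ there are at most $km$ openings at step $h$, and at most $m$ of them are of door $i$. Stop the procedure before it exceeds either limit. It suffices to show that the stopped procedure has total variation $o(1)$.

Reveal in advance the first $m$ menus behind door $(h,i)$, and let $\mathcal X'$ be their intersection. Their likelihood ratio is $|\mathcal X'|/(\alpha^m|\mathcal X|)$. On $M_0$, the size $|\mathcal X'|$ is binomial with mean $\alpha^m|\mathcal X|\ge e^{p/2}$. So these menus contribute $o(1)$ to the total variation, and we may condition on menus with $|\mathcal X'|\ge e^{p/3}$. Given the menus, $z$ is uniform on $\mathcal X'$. Write $\mathrm{av}$ for the average over $z\in\mathcal X'$, and take expectations on $M_0$.

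Call each opening at step $h$ a *round*. Let $x_t$ be the word chosen in round $t$, or $0$ if none is chosen. Let $b_t=\pm1$ record success or failure. The likelihood ratio for $z$ is the martingale $L_t(z)=\prod_{s\le t}(1+b_s\langle x_s,z\rangle)$. Let $\tilde L_t(z)$ be this martingale frozen once it exceeds $e^{p/10}$. Let $a_t(z)$ equal $\tilde L_t(z)$ if it is not frozen, and $0$ otherwise. Define

$$\Phi_t=1+\mathrm{av}\,\tilde L_t^2,\qquad \Psi_t=1+\mathrm{av}\,\tilde L_t,\qquad \Sigma_t=\mathrm{av}[a_t^2zz^\top],\qquad y_t=\mathrm{av}[a_tz].$$

Given $x=x_{t+1}$, the expected increments of $\Phi_t$ and $\Psi_t^2$ are $x^\top\Sigma_tx$ and $\langle x,y_t\rangle^2$. Apply (3) to rank-one matrices. The exceptional words contribute at most $k^3e^{p/5-p/3}\le1/k$ to each average, so

$$\operatorname{tr}\Sigma_t\le\Phi_t,\qquad \|\Sigma_t\|\le C\frac pk\Phi_t,\qquad \|y_t\|^2\le C\frac pk\Psi_t^2 .$$

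In a round at door $i$, both $\Phi_t$ and $\Psi_t^2$ therefore grow in conditional expectation by a factor at most $1+Cp/k$.

In any other round the menu is fresh. It contains an exceptional word for $\Sigma_t$ or for $y_ty_t^\top$ with probability at most $2\alpha k^3=2k^{-2}$. By (3) and $p^2\le k$, the growth factors are at most $1+C/k$ for $\Phi_t$ and $1+Cp^2/k^2$ for $\Psi_t^2$.

There are at most $m$ rounds of the first kind and $km$ of the second. Since $p^3\le k$, the final values satisfy

$$\mathbb E\Phi\le2e^{Cm},\qquad \mathbb E\Psi^2\le4e^{Cmp^2/k}=4+o(1),\qquad \mathbb E\Psi=2.$$

Finally, $\mathrm{av}\,L\ge\mathrm{av}\,a\ge\Psi-1-e^{-p/10}\Phi$. The total variation is thus

$$\mathbb E(1-\mathrm{av}\,L)_+\le\mathbb E|\Psi-2|+2e^{Cm-p/10}=o(1).\qquad\blacksquare$$

Since $n_0=\Omega(DH/\log d)$, Theorem 3.1 follows.

**Proof of Theorem 3.2.** Split time into $\lfloor N/2\rfloor$ periods of equal length $T'\ge n_0$, and fill any remainder with $M_0$. Put $\ell=\lfloor\sqrt{n_0T'}\rfloor$. We fix the periods in order. Tentatively fill the current period with $M_0$, and cut it into $\lfloor T'/\ell\rfloor$ windows of length $\ell$.

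Suppose every window has more than $n_0$ expected openings. Each opening costs at least $H'/8$, so the period has regret $\Omega(H\ell)$, and we keep it.

Otherwise, apply Lemma B.1 to a window with at most $n_0$ expected openings, treating the earlier history as internal randomness. For some $z$, placing $M_{h,i,z}$ on that window leaves door $(h,i)$ opened at most $m\le\ell/2$ times with probability at least $0.65$. Each episode of the window that misses this door costs at least $H'/8$. The period again has regret $\Omega(H\ell)$.

Each period uses at most two changes, and later choices do not affect its regret. Summing gives $\Omega(H\sqrt{n_0NT})$. $\blacksquare$

### B.2 Existence of Certificates

From now on $C_0$ is large enough that $\iota\ge C$ and $e^{-\iota/C}\le n^{-20}$ for every absolute constant $C$ that occurs. Note that $n\ge\iota dH/\epsilon^2$, $n\kappa^2\ge\iota/\sigma^2$ and $\sigma\le2/\iota^2$. An event is *negligible* if its probability is at most $n^{-3}$.

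**Lemma B.2.** *There is a finite set $\mathfrak C$ of certificates, with $\log|\mathfrak C|\le\mathrm{poly}(d,H,\log A,1/\epsilon)$, such that every linear MDP with features $\phi$ is fitted by a member of $\mathfrak C$.*

*Proof.* **Step 1: a fixed point.** Fix $M$. Given $(\Lambda_h,B_h,v_h)_h$, define $\nu_H,U_H,\nu_{H-1},\dots$ backwards so that (C1) holds exactly. Let $G_h=\sigma^{-1}\mathbb E\nabla^2F_{h,s_h}(y_h)\succeq0$, and consider the map

$$\Lambda_h\mapsto\lambda I+\mathbb E[\omega\chi^2\phi\phi^\top],\qquad v_h\mapsto\mathbb E[1/\omega],\qquad B_h\mapsto\Big(I+\frac{G_h}{\tau\sqrt{v_h}}\Big)^{-1}.$$

For a small action set, keep $B_h=I$ instead. This is a continuous map of a compact convex set to itself, so Brouwer's theorem gives a fixed point. There,

$$\mathbb E[\omega uu^\top]+\lambda\kappa^2\Lambda_h^{-1}=\kappa^2I,\tag{4}$$

and (C2) holds. Since $\mathbb E[u\mid s,y]=\sigma^{-1}\nabla F_{h,s}(y)$, Gaussian integration by parts gives $\mathbb E[ux_h^\top]=G_hB_h$. For a large action set this equals $\tau\sqrt{v_h}(I-B_h)$, so (C4) holds exactly.

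**Step 2: the value.** Put

$$b_h(s)=\mathbb E\big[\|u\|+\sigma u^\top y_h\mid s_h=s\big]+\frac\epsilon H,\qquad \beta=\mathbb E\sum_hb_h(s_h),\qquad v=\sum_hv_h .$$

All three terms of $b_h$ are nonnegative, because $\mathbb E[\sigma u^\top y_h\mid s]=\operatorname{tr}(B_h\,\mathbb E\nabla^2F_{h,s})$. A log-sum-exp exceeds the corresponding softmax average by at most $\eta^{-1}\log A=\epsilon/H$. Hence

$$U_h(s)\le\mathbb E[r_h+U_{h+1}(s_{h+1})\mid s_h=s]+b_h(s),\tag{5}$$

and $U_1(s_1)-V^\pi\le\beta$.

Let $\bar U_h(s)=\mathbb E[U_{h+1}(s_{h+1})\mid s_h=s]$. By (5), $U_h^2-\bar U_h^2\le2(1/H+b_h)$. Telescoping and Jensen's inequality give

$$\sum_h\mathbb E\,\mathrm{Var}\big(U_{h+1}(s_{h+1})\mid s_h,a_h\big)\le\sum_h\mathbb E\big[U_h^2-\bar U_h^2\big]\le2(1+\beta).$$

The reward and the rounding add at most $1/(2H^2)$ to each variance. Therefore $v\le4(1+\beta)$.

By (4) and Cauchy–Schwarz, $\mathbb E\sum_h\|u\|\le\sqrt{dH\kappa^2v}=\epsilon\sqrt v$. For a large action set,

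$$\sum_h\mathbb E[\sigma u^\top y_h]=\sigma\sum_h\operatorname{tr}(G_hB_h)\le\sigma\tau d\sqrt{Hv}=\epsilon\sqrt v .$$

For a small action set, use $\sigma u^\top y\le\|u\|+\sum_a(\sigma u_a^\top y-\|u_a\|)_+$. The last sum has mean at most $Ae^{-1/(2\sigma^2)}\le\epsilon/H$.

In both cases $\beta\le2\epsilon\sqrt v+2\epsilon\le\epsilon(2+4\sqrt{1+\beta})$. This forces $\beta\le21\epsilon$, which gives (C3).

**Step 3: a net.** A certificate has $O(H(dH+d^2))$ real parameters, each bounded by a polynomial. Uniformly in the state, the following are $\frac12$-Hölder in these parameters, with constant $\mathrm{poly}(n,\eta)$:

- $Q$, $u$, $\omega$ and $U_h$;
- the response laws and the action probabilities, in total variation;
- $\mathbb E[ux_h^\top\mid s]$.

Indeed, $\Lambda_h\succeq\lambda I$ and $\omega\le H$. Projection onto the unit ball is $1$-Lipschitz, softmax is $2\eta$-Lipschitz from $\ell_\infty$ to $\ell_1$, the law of $\mathrm{rd}$ is $H$-Lipschitz, and the matrix square root is $\frac12$-Hölder. The trajectory law moves by at most $H$ times the change in the action probabilities.

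Let $\mathfrak C$ be a net of mesh $1/\mathrm{poly}(n,\eta)$ consisting of certificates. Its point nearest to the fixed point satisfies (C1)–(C4). $\blacksquare$

### B.3 The Estimation Subroutine

In the analysis we let Algorithm 1 run to its end and only record the alarms. If a check of ESTIMATE fails at step $h$, its output for that step is $\sigma g$.

We use one elementary fact. Let $X_i$ be independent with $|X_i|\le t$. Let the multipliers $m_i$ be independent of each other and of the $X_i$, with $\mathbb Em_i^2=1$. Then $S=\sum_im_iX_i$ satisfies

$$\mathbb E\Big[(S-\mathbb ES)^2\,\mathbf 1\Big\{\sum_iX_i^2\le t^2\Big\}\Big]\le2t^2.\tag{6}$$

To prove it, stop the centered sum when $\sum X_i^2$ first exceeds $t^2$. The stopped martingale has second moment at most $2t^2$, and it equals $S-\mathbb ES$ on the stated event.

**Lemma B.3.** *(a) Suppose that (C2) holds, and that given $(s,a)$ the variable $Z$ is symmetric with $\mathbb EZ^2\le3/\omega$. Then an alarm in ESTIMATE is negligible, and its output has exactly the law $N(0,\sigma^2I_{dH})$.*

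*(b) For any certificate, linear MDP, step $h$ and fixed vector $z$,*

$$\mathbb E\big[\langle z,\hat\Delta_h-\Delta_h\rangle^2\,\mathbf 1\{\text{no alarm}\}\big]\le C\sigma^2\|z\|^2.$$

*Proof.* (a) The matrices $\omega uu^\top+\lambda\kappa^2\Lambda_h^{-1}$ have norm at most $2$ and mean at least $\kappa^2I/2$. The matrices $\omega^2Z^2uu^\top$ have norm at most $4$ and mean at most $6\kappa^2I$. By the matrix Chernoff bounds [17], outside probability $2de^{-n\kappa^2/C}$,

$$\Sigma\succeq\frac{\kappa^2}4I,\qquad \sum_i\xi_i\xi_i^\top\preceq\frac C{n\kappa^2}I\preceq\sigma^2I .$$

Now condition on all episodes up to their step-$h$ actions, on the outputs for earlier steps, and on the magnitudes $|Z_i|$. This determines the checks at step $h$. For $Z_i\ne0$, the variables $|g_i|\operatorname{sgn}Z_i$ are independent standard Gaussians. So the output at step $h$ is conditionally $N(0,\sigma^2I)$.

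(b) Condition on the step-$h$ state-action pairs, and assume $\Sigma\succeq\kappa^2I/4$. Then $\|\xi_i\|\le C/(n\kappa^2)\le\sigma$. Let $E=\lambda\kappa^2\Lambda_h^{-1}\preceq\Sigma$. By (1), the mean of $\sum_i|g_i|\xi_i$ is $\Delta_h-\Sigma^{-1}E\Delta_h$, and

$$\|\Sigma^{-1}E\Delta_h\|\le\frac2\kappa\|E^{1/2}\Delta_h\|=\frac{2\sqrt\lambda}\kappa\|w_h'-w_h\|\le8\sigma .$$

Apply (6) with $X_i=z^\top\xi_i$, $m_i=|g_i|$ and $t=\sigma\|z\|$. The added Gaussian has covariance at most $\sigma^2I$. $\blacksquare$

### B.4 Proof of Proposition 5.2

**Part (a).** By (C1), we may draw each $\tilde Y$ from the true response law, at a total variation cost of $3nH\zeta$. Lemma B.3(a) then applies. So alarms in ESTIMATE are negligible, and $x$ is standard Gaussian.

*Flagged states.* The states visited in step 2 are independent of $x$. Fix one with $U_h(s)<1$, and consider the convex function

$$f(x_h)=\max_a\big(Q+\|u\|+\sigma u^\top B_hx_h\big).$$

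Jensen's inequality gives $\mathbb Ef\le U_h(s)$. The median of a convex function of a Gaussian vector is at most its mean [15]. So the set $\{f\le U_h(s)\}$ has Gaussian measure at least $1/2$.

If $x_h$ is within distance $1/(4\sigma)$ of this set, then $s$ is not flagged. By Gaussian isoperimetry, this fails with probability at most $e^{-1/(32\sigma^2)}$. A union bound over the $nH$ visits leaves a negligible event.

*The mean in step 3.* Expand $\mathbb E[u\mid\text{seed}]$, for step $h$, in Hermite polynomials. Consider a term with degree $k_{h'}$ in block $h'$ and total degree $k$. In $\mathbb E[Wu\mid x]$, this term is multiplied by

$$\mathbb E\Big[\varsigma_h\prod_{h'}\varsigma_{h'}^{k_{h'}}\Big]\int\rho^k\,d\gamma .$$

By (2), for $k\le\iota$ this factor is $1$ if $k=k_h=1$, and $0$ otherwise. For $k>\iota$ its absolute value is at most $\iota^{1-\iota}\le e^{-\iota}$. The linear term in block $h$ has coefficient matrix $\mathbb E[ux_h^\top]$. Using (C4) and $\|u\|\le1$, we get

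$$\big\|\mathbb E[Wu\mid x]-\tau\sqrt{v_h}(I-B_h)x_h\big\|_{L^2}\le\zeta+e^{-\iota}.$$

Outside a negligible event, this difference has norm at most $1/n$.

*The variance in step 3.* The function $f=\mathbb E[1/\omega\mid\text{seed}]$ lies in $[0,3]$ and has mean at most $2v_h$. For the Ornstein–Uhlenbeck operator, Nelson's inequality [16] states that $\|T_\rho f\|_q\le\|f\|_{1+\rho^2(q-1)}$. With $q=\iota$ and $|\rho|\le1/\iota$, it gives

$$\big\|\mathbb E[1/\omega\mid x]\big\|_{L^\iota}\le\|f\|_{1+1/\iota}\le Cv_hH^{1/\iota}\le Cv_h .$$

By Markov's inequality, $\mathbb E[1/\omega\mid x]\le Cv_h$ outside a negligible event.

Given such an $x$, the episodes of step 3 are independent. Also $\|u\|^2\le1/\omega$, $\mathbb E[Z^2\mid s,a]\le3/\omega$, $|W|\le\iota^2$ and $nv_h\ge\iota$. By Bernstein's inequality [17], the first, third and fourth statistics are at most $C\iota^{5/2}\sqrt{v_h/n}\le t_h$ outside a negligible event. Given $e_h$, the inner product $\langle e_h,\check\Delta_h\rangle$ is $N(0,\sigma^2\|e_h\|^2)$. So it is also negligible for the second statistic to exceed $t_h$.

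*The running sum.* By (C1) and backward induction, $U_1(s_1)\ge V^\star-2H\zeta$. Each summand in step 4 therefore has conditional mean at least $-2H\zeta$. Every seed is marginally standard Gaussian, so by (C3) each summand has mean at most $22\epsilon$. By Doob's inequality, the expected maximum of the running sum is at most

$$3n(22\epsilon+2H\zeta)+2\sqrt{3n}\le C\epsilon n.$$

It exceeds $\iota\epsilon n$ with probability at most $C/\iota$. This proves (a).

**Part (b).** If $V^\star<U_1(s_1)-2\iota\epsilon$, Hoeffding's inequality shows that step 4 raises an alarm within $n$ episodes, outside a negligible event. So assume $V^\star>U_1(s_1)$.

*Case 1: $z=(I-B_h)\Delta_h$ has $\|z\|>1/4$ for some $h$.* The action set is then large, so $\tau\sqrt n/\sigma\ge\sqrt\iota/(\sigma^3\sqrt d)=\iota^{13/2}$. Outside an event of probability $C/\iota^2$, the absence of an alarm implies the following three statements.

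1. $\langle z,\hat\Delta_h\rangle\ge\langle z,\Delta_h\rangle-\|z\|/8\ge\|z\|^2-\|z\|/8\ge1/32$. This uses Lemma B.3(b) and $(I-B_h)^2\preceq I-B_h$.
2. $|\langle e_h,\Delta_h\rangle|\le|\langle e_h,\check\Delta_h\rangle|+\|e_h\|\le2t_h$. This uses Lemma B.3(b) for the second call, which is independent of $e_h$.
3. $|\frac1n\sum_iW_iu_i^\top\Delta_h|\le(\iota+1)t_h$. This uses (1) and (6) with $X_i=W_iZ_i/n$ and $m_i=1$, conditionally on the weights and the step-$h$ pairs.

Together they give

$$\iota^3t_h\le\frac{\tau\sqrt{v_h}}{32\sigma}\le\big\langle\tau\sqrt{v_h}(I-B_h)x_h,\Delta_h\big\rangle=\langle e_h,\Delta_h\rangle+\frac1n\sum_iW_iu_i^\top\Delta_h\le(\iota+3)t_h ,$$

which is impossible. So the probability of no alarm is at most $C/\iota^2$.

*Case 2: $\|(I-B_h)\Delta_h\|\le1/4$ for all $h$.* Call $s$ *bad* at step $h\le H$ if $U_h(s)<1$ and some action satisfies

$$Q+u^\top\Delta_h+\tfrac14\|u\|>U_h(s).$$

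Fix a bad state and such an action. Apply Lemma B.3(b) with $z=B_hu$. Outside probability $C\sigma^2$, either step 1 raises an alarm or $u^\top B_h\hat\Delta_h\ge u^\top\Delta_h-\|u\|/2$. In the latter case $s$ is flagged. The episodes of step 2 are independent of step 1. It thus suffices to show that step 2 visits a bad state or raises an alarm, outside a negligible event.

Let $p_h(s,a)$ be the probability that the next state is bad. By linearity, $p_h=\phi^\top m_h$ with $\|m_h\|\le\sqrt d$. Put $q_h=\kappa^{-1}\Lambda_h^{1/2}m_h$, so that $u^\top q_h=\chi p_h\ge0$.

Suppose first that $\|q_h\|\le1/4$ for all $h$. We claim that $V_h^\star\le U_h+\mathbf 1\{\text{bad}\}$. This is trivial at bad states and where $U_h=1$. At any other state $\chi=1$, and backward induction gives

$$Q^\star_h(s,a)\le Q+u^\top\Delta_h+u^\top q_h\le U_h(s).$$

Since $V^\star>U_1(s_1)$, the state $s_1$ is bad, and step 2 visits it.

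Otherwise $\|q_h\|>1/4$ for some $h$. Let $p_i$ be the value of $p_h$ in episode $i$ of step 2. If the check on $\Sigma$ passes, then $\omega\|u\|\le1$ gives

$$\frac{\kappa^2}4\|q_h\|^2\le q_h^\top\Sigma q_h\le\frac{\|q_h\|}n\sum_ip_i+\kappa^2\sigma^2 .$$

Hence $\sum_ip_i\ge n\kappa^2/32$. Given the step-$h$ pairs, the next states are independent. All of them avoid the bad set with probability at most $e^{-n\kappa^2/32}$. $\blacksquare$

### B.5 Proof of Theorem 5.3

**Lemma B.4.** *With $\mathrm{poly}(n,\log(|\mathfrak C|/\delta))$ episodes in $M$, one can estimate the alarm probabilities in $M$ of all certificates in $\mathfrak C$ to within $0.1$, with probability at least $1-\delta$.*

*Proof.* We use two published results.

- For $\xi>0$, the reward-free algorithm of [12, Lemma 3.2] collects a dataset of $\mathrm{poly}(d,H,1/\xi)$ episodes. With probability at least $1-\xi$, its matrices $\Gamma_h=I+\sum\phi\phi^\top$ satisfy $\sup_{\pi'}\mathbb E^{\pi'}\|\phi(s_h,a_h)\|_{\Gamma_h^{-1}}\le\xi$ for all $h$.
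- For a fixed $f:\mathcal S\to[0,1]$, with probability at least $1-\xi$, the ridge estimate of $P_hf$ from this dataset has error at most $\tilde O(\sqrt d)\|\phi\|_{\Gamma_h^{-1}}$ at every pair [13, Theorem 2]. The same holds for the mean reward.

A run of Algorithm 1 makes at most $6nH$ draws from the environment. Each is a rounded reward, which takes two values, or a next state. The alarm probability is computed by a backward recursion over histories, with one conditional expectation per draw.

Collect an independent dataset for each draw. In the recursion, replace each conditional expectation over the next state by its ridge estimate, clipped to $[0,1]$. For a reward draw, plug in the clipped estimate of its mean. Integrate the algorithm's own randomness exactly.

For a fixed history, the function being averaged depends only on the datasets of later draws, so the second result applies to it. Telescope along the true law of the run, under which each state-action pair is generated by a mixture of policies. The expected total error is then $nH\cdot\tilde O(\sqrt d)\,\xi$, which is at most $0.01$ for a suitable $\xi=1/\mathrm{poly}(n)$. Markov's inequality and the median of $O(\log(|\mathfrak C|/\delta))$ repetitions finish the proof. The same datasets serve all certificates. $\blacksquare$

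Use the construction of Section 4 at an accuracy $\epsilon'=\tilde\Omega(\epsilon)$ with $2\iota\epsilon'\le\epsilon$. Calibration returns the certificate in $\mathfrak C$ with the smallest estimated alarm probability, and $\bar V=U_1(s_1)$. The detector repeats Algorithm 1 $k=\lceil C\log(2/\delta)\rceil$ times and takes a majority vote. Thus $n_\epsilon=3kn$.

Part (i) follows from Proposition 5.2(b), which holds for every certificate.

For part (ii), combine Lemmas B.2 and B.4 with Proposition 5.2(a). With probability at least $1-\delta$, the chosen certificate has alarm probability at most $0.21$ in $M$. Proposition 5.2(b) then forces $V^\star(M)\in[\bar V-\epsilon,\bar V]$, and the majority vote errs with probability at most $\delta/2$.

By step 4, each repetition falls short of $\bar V\ge V^\star(M)$ by at most $\iota\epsilon'n+1$ in total. By Azuma's inequality, with probability at least $1-\delta/2$ the regret is at most

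$$k(\iota\epsilon'n+1)+C\sqrt{kn\log(2/\delta)}\le\epsilon n_\epsilon .$$

Multiplying values by $H$ restores the original units. $\blacksquare$

### B.6 Proof of Theorem 5.4

We may assume $T\ge\max\{4,4^{j_0}\}$, since otherwise the additive term dominates. Then $J<L$ in every block, so probes never share an episode. Let $R_t$ be the return of episode $t$. An *epoch* is the time between two restarts.

**Step 1: false alarms.** Consider an epoch in which the MDP does not change. Outside probability $O(T\delta)$, all of the following hold.

- Every calibration, detector run and run of $\mathcal L$ meets its guarantee. In particular, a probe of scale $j$ has regret at most $2c2^j$.
- Block $J$ launches at most $C(2^{J-j}+L)$ probes of scale $j$.
- The returns in each probe, and in each prefix of each block, obey Azuma's inequality at level $\delta$.

The main copy has regret at most $2c\sqrt L\,2^J$. So there is an absolute constant $K_0\ge1$ such that every prefix of block $J$ satisfies $|\sum_t(V^\star-R_t)|\le K_0Lc2^J$. Applying this to the previous block, or the guarantee of $\mathcal L$ to the initial run, gives $|\hat V-V^\star|\le2K_0\epsilon_J$ in block $J$.

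Take $K=3K_0$. The running sum then stays at most $KLc2^J$. The average return of a probe, and each $\bar V_j$, are at most $V^\star+\epsilon_j\le\hat V+K\epsilon_j$. So no restart occurs. Hence, outside probability $O(T^{-2})$, there are at most $N+1$ epochs.

**Step 2: one block.** Condition on the history at the start of block $J$. This fixes $\hat V$, and hence all the numbers $\mathrm{def}_t=V^\star(M_t)-\hat V\le1$. By the restart rule, the played part of the block satisfies

$$\sum_t\big(V^\star(M_t)-R_t\big)\le KLc2^J+1+\sum_t\mathrm{def}_t .$$

Episodes with $\mathrm{def}_t\le2K\epsilon_J$ contribute at most $2KLc2^J$. Every other episode has a unique *level* $j\le J$ with $2K\epsilon_j<\mathrm{def}_t\le4K\epsilon_j$, and then $\epsilon_j<1$. Call a window of scale $j$ *critical* if it lies within one stationary segment whose episodes have level $j$. Critical windows are disjoint and are determined at the start of the block.

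A probe in a critical window fires with probability at least $1/2$ if it is run to its end. For $j\ge j_0$, its average return is with high probability at least $V^\star-3\epsilon_j>\hat V+K\epsilon_j$. For $j<j_0$, either $\bar V_j>\hat V+K\epsilon_j$, or $V^\star>\bar V_j$ and Theorem 5.3(i) applies. This holds even if a change corrupted the calibration.

The launch coin is tossed only when the window is reached. So, given that a critical window $\mathcal W$ of scale $j(\mathcal W)$ is reached, a restart ends the block inside $\mathcal W$ with probability at least $2^{j(\mathcal W)-J-1}$. A block ends only once, so

$$\sum_{\mathcal W}\mathbb P(\mathcal W\text{ is reached})\,2^{j(\mathcal W)-J-1}\le1 .$$

A critical window contributes at most $4KLc2^{j(\mathcal W)}$ to $\sum_t\mathrm{def}_t$. Their expected total is therefore at most $8KLc2^J$.

Finally, let $I$ be the intersection of a segment of level $j$ with the played part of the block. At most $\min\{|I|,2L4^j\}$ of its episodes lie outside critical windows. They contribute at most $4Kc\sqrt{2L|I|}$. Altogether, the block has expected regret at most

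$$CLc\,\mathbb E\Big[2^J+\sum_I\sqrt{|I|}\Big].$$

**Step 3: summation.** Suppose there are at most $N+1$ epochs. The complementary event contributes only to the additive term. In an epoch of length $\ell$, the blocks satisfy $\sum_J2^J\le2^{j_0+1}+4\sqrt\ell$. Over the whole run there are at most $(L+1)(N+1)$ pieces $I$, of total length at most $T$. By Cauchy–Schwarz, the blocks contribute

$$\tilde O\big(c\sqrt{(N+1)T}+(N+1)\,c\,2^{j_0}\big).$$

Step 1 of CEDAR takes $\mathrm{poly}(d,H,\log A,\log T,c_2)$ episodes per epoch, because every calibrated accuracy is at least $2^{-j_0}$. Since $c=\tilde O(c_1/H+\sqrt{DH})$, multiplying by $H$ proves the theorem. $\blacksquare$

Corollary 5.5 follows by inserting the constants of Section 5.2 and comparing with Theorem 3.2.
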